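\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bU}{\vec{U}}
\newcommand{\tunif}{\text{Unif}}
\newcommand{\law}{\mathcal{L}}

\title{A short proof of the fiducial Bernstein-von Mises theorem for interval-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval censoring reveals the order of the event times only in part, and the nonparametric fiducial distribution of Cui, Hannig and Kosorok is built on this partial order. Their Bernstein-von Mises theorem gives a Brownian bridge limit when the censoring intervals have length $o_p(n^{-2})$. In this paper, we obtain the limit directly from Donsker's theorem by means of one counting inequality. The proof needs no spacing estimates and no limit theory for right-censored data, and it allows the intervals to overlap. We also show that the original statement, made for every absolutely continuous distribution function, is false. It is valid for all censoring mechanisms with such short intervals precisely when the distribution function is locally H\"older of order $1/4$, and our proof covers this whole class. For a bounded density, intervals of length $o_p(n^{-1/2})$ suffice.
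\end{abstract}

\noindent{\bf keywords:} Bernstein-von Mises theorem, Censored data, Empirical process, Fiducial inference, Order statistics

\section{Introduction}

An event time is interval-censored when a study records only an interval $(L,R]$ that contains it. The classical estimator of its distribution function $F$ is the nonparametric maximum likelihood estimator; see \citet{turnbull} and \citet{gw}. Generalized fiducial inference, reviewed by \citet{hannig}, instead produces a data-dependent probability distribution for $F$. A Bernstein-von Mises theorem says that, in large samples, this distribution reproduces the sampling fluctuations of an estimator.

\citet{ch19} proved such a theorem for right-censored data. \citet{chk} constructed the fiducial distribution for general interval-censored data, and their Theorem~3.1 gives its Gaussian limit when the intervals shrink quickly.\footnote{Our comments on this theorem concern the November 2021 preprint. We make no claim about the wording of the later journal version.} Their proof, the only one we know, has four steps. A bound on the smallest uniform spacing is used to separate the intervals. A bound on the largest spacing compares the fiducial process with one built from the unobserved event times. The theorem of \citet{ch19} is applied to the latter process, after its assumptions are checked. Finally, a covariance calculation identifies the resulting time-changed Brownian motion. More recently, \citet{loots} and \citet{nicolay} found the exponential rate of the proportion of orderings compatible with random intervals, and \citet{lc} studied a predictive form of the same fiducial distribution.

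This paper replaces the four steps by one observation. The fiducial bounds are made from constrained uniform variables. The empirical distribution function $G^\star$ of these variables has the same law as without constraints, and it maps either fiducial bound to the empirical distribution function of the event times, up to the number of intervals that cover the time in question. Donsker's theorem for $G^\star$ then gives the result.

The ingredients have earlier sources. Sorting the constrained variables amounts to the decomposition of an order polytope into simplices \citep{stanley}. It was used for fiducial sampling by \citet[Section~2.2]{ch19} and is noted for interval-censored data by \citet{loots}. Our counting inequality is a relative of the completion bounds in \citet{lc}. Evaluating an empirical process at its own order statistics is the classical route to the quantile process \citep{bahadur,vervaat,sw}. Our contribution is to apply this device directly to the censored fiducial bounds.

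The resulting argument has two benefits. 1) It is short, and its only substantial input is the limit theorem for independent uniform variables. 2) It shows which hypotheses are needed. The original statement cannot be proved as printed, because absolute continuity of $F$ is not sufficient (Example~\ref{ex}). We prove it for every $F$ for which it is true (Theorem~\ref{main} and Proposition~\ref{sharp}). The entire proof of the theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}; Appendix~\ref{app:sharp} concerns only sharpness.

\section{Methodology}

\subsection{Setup and notation}

Let $F$ be a continuous distribution function with $F(0)=0$. The event times are $T_i=F^{-1}(U_i)$, $i=1,\ldots,n$, with $U_i$ independent $\tunif(0,1)$, and $\widehat F$ is their empirical distribution function. For each $n$ we observe intervals $(L_i,R_i]\ni T_i$, which may depend on $n$ and on the event times in any way. An exact observation is coded as $(T_i-,T_i]$: it has length zero, and $x\le L_i$ and $x<L_i$ both mean $x<T_i$. By the \emph{data} we mean all the $L_i$, $R_i$ and $T_i$. Put
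\[
\delta_n=\max_i (R_i-L_i),\qquad N(t)=\#\{i: L_i\le t<R_i\}.
\]
We fix $\tau\in(0,\infty)$ and write $\|\cdot\|$ for the supremum norm on $[0,\tau]$.

\subsection{The fiducial distribution}

We use the construction of \citet{chk}. Given the data, let $\bU^\star$ be uniformly distributed on
\begin{equation}\label{eq:set}
\{\vec u\in(0,1)^n:\ u_i<u_j \text{ for all $i,j$ with } R_i\le L_j\}.
\end{equation}
This set has positive volume, as it contains every vector ordered like $(T_1,\ldots,T_n)$. The lower and upper fiducial bounds are
\[
F^L(t)=\max\{U_i^\star: R_i\le t\},\qquad F^U(t)=\min\{U_i^\star: t<L_i\},
\]
with $\max\emptyset=0$ and $\min\emptyset=1$. The constraints in \eqref{eq:set} give $F^L(t)<F^U(t)$.

The symbols $\Pr$, $o_p$ and $O_p$ refer to the joint law of the data and $\bU^\star$, while $E^\star$ and $\law^\star$ denote expectation and law given the data. A process $X_n$ converges to $X$ \emph{in distribution on $D[0,\tau]$ in probability} if $\rho\{\law^\star(X_n),\law(X)\}=o_p(1)$, where $\rho$ metrizes weak convergence. Since the limit law is nonrandom, the choice of $\rho$ is immaterial. We take $\rho(\mu,\nu)=\sup_g|\int g\,d\mu-\int g\,d\nu|$, where $|g|\le1$ and $g$ is $1$-Lipschitz for the Skorokhod metric. Recall that the Skorokhod distance is at most the uniform distance.

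\subsection{An empirical process perspective}

Let $G_n$ be the empirical distribution function of $n$ independent $\tunif(0,1)$ variables, and let $\alpha_n(u)=n^{1/2}\{u-G_n(u)\}$. Donsker's theorem \citep[Theorem~14.3]{billingsley} states that $\alpha_n$ converges in distribution on $D[0,1]$ to a standard Brownian bridge $B$. Because $B$ has continuous paths, the continuous mapping theorem gives three standard consequences:
\begin{itemize}
\item[(D1)] $\sup_u|\alpha_n(u)|=O_p(1)$.
\item[(D2)] $\alpha_n$ is asymptotically equicontinuous: $\sup_{|u-v|\le\eta_n}|\alpha_n(u)-\alpha_n(v)|=o_p(1)$ for any, possibly random, $\eta_n=o_p(1)$.
\item[(D3)] $\alpha_n\circ F$ converges in distribution on $D[0,\tau]$ to $B_F=B\circ F$, the centered Gaussian process with covariance $F(s\wedge t)-F(s)F(t)$.
\end{itemize}

Now let $G^\star$ be the empirical distribution function of $U_1^\star,\ldots,U_n^\star$, and let $\alpha_n^\star(u)=n^{1/2}\{u-G^\star(u)\}$. Adding and subtracting $G^\star\circ F^L$ splits the process of interest as
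\begin{equation}\label{eq:identity}
Z_n\equiv n^{1/2}(F^L-\widehat F)=\alpha_n^\star\circ F^L+\Delta_n,
\qquad \Delta_n\equiv n^{1/2}(G^\star\circ F^L-\widehat F).
\end{equation}
By Lemma~\ref{lemma} in Appendix~\ref{app:lemma}, $\alpha_n^\star$ is a copy of $\alpha_n$ that is independent of the data, and $|\Delta_n(t)|\le n^{-1/2}\{N(t)+1\}$.

\section{Theoretical results}

\subsection{Bernstein-von Mises theorem}

We consider two conditions on the censoring. The first is that of \citet{chk}.

\begin{assumption}\label{as:length}
$n^2\delta_n=o_p(1)$.
\end{assumption}

\begin{assumption}\label{as:overlap}
$\|N\|=o_p(n^{1/2})$.
\end{assumption}

The original proof requires the intervals to be disjoint with probability tending to one. Disjoint intervals have $\|N\|\le1$, so Assumption~\ref{as:overlap} includes every situation in which that proof applies.

\begin{theorem}\label{main}
Let $F$ be continuous. Suppose that either
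\begin{itemize}
\item[(i)] Assumption~\ref{as:length} holds and $F$ is H\"older of order $1/4$ on $[0,\tau']$ for some $\tau'>\tau$, i.e., $|F(t)-F(s)|\le C|t-s|^{1/4}$ there; or
\item[(ii)] Assumption~\ref{as:overlap} holds.
\end{itemize}
Then
\begin{equation}\label{eq:bvm}
n^{1/2}\{F^L(\cdot)-\widehat F(\cdot)\}\to B_F(\cdot)
\end{equation}
in distribution on $D[0,\tau]$ in probability, and likewise with $F^U$ in place of $F^L$.
\end{theorem}

Neither absolute continuity nor the original restriction $F(\tau)<1$ is needed. The proof also shows that (i) may be replaced by H\"older continuity of any order $\gamma\in(0,1]$ together with $n^{1/2}\delta_n^\gamma=o_p(1)$. For a bounded density, the factor $n^2$ in Assumption~\ref{as:length} can thus be lowered to $n^{1/2}$.

\subsection{Sharpness of the conditions}

Theorem~3.1 of \citet{chk} asserts \eqref{eq:bvm} under Assumption~\ref{as:length} for every absolutely continuous $F$ with $F(\tau)<1$. The following example shows that some further condition is unavoidable.

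\begin{example}\label{ex}
Let $F(t)=t^{1/8}$ on $[0,1]$ and $\tau=1/2$, and inspect every subject at the multiples of $n^{-3}$. Then $F$ is absolutely continuous, the censoring is non-informative, and $n^2\delta_n=1/n$. Every $R_i$ exceeds $t_n=n^{-3}/2$, so $F^L(t_n)=0$ in every fiducial sample. On the other hand, $n\widehat F(t_n)$ is binomial with mean $2^{-1/8}n^{5/8}$. Hence
\[
\|Z_n\|\ge n^{1/2}\widehat F(t_n)=2^{-1/8}n^{1/8}\{1+o_p(1)\}.
\]
Since $\|\cdot\|$ is continuous on $D[0,\tau]$, \eqref{eq:bvm} fails.
\end{example}

The step of the original proof that breaks down here is the passage from separation of the $U_i$ to separation of the $T_i=F^{-1}(U_i)$. That step is correct for a bounded density, a hypothesis that appears in the related deconvolution theorem of \citet{ch20}. The next result shows that our argument gives up nothing that is true.

\begin{proposition}\label{sharp}
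Let $F$ be continuous.
\begin{itemize}
\item[(a)] If $F$ is not H\"older of order $1/4$ on $[0,\tau]$, then \eqref{eq:bvm} fails for some sequence of nonrandom inspection grids that satisfies Assumption~\ref{as:length}.
\item[(b)] Under Assumption~\ref{as:length}, \eqref{eq:bvm} holds if and only if $\|\Delta_n\|=o_p(1)$.
\end{itemize}
\end{proposition}

Call $F$ \emph{locally} H\"older of order $1/4$ if it has this property on $[0,\tau]$ whenever $F(\tau)<1$. Any such $\tau$ can be increased slightly while keeping $F(\tau)<1$. Theorem~\ref{main} and part~(a) therefore show that the original assertion holds for a given $F$, for all such $\tau$ and all censoring mechanisms satisfying Assumption~\ref{as:length}, if and only if $F$ is locally H\"older of order $1/4$. For a Weibull or gamma distribution, this means a shape parameter of at least $1/4$.

Part~(b) concerns a single $F$, $\tau$ and censoring mechanism. Our proof uses the hypotheses (i) and (ii) only to obtain $\|\Delta_n\|=o_p(1)$, and this property is present in every instance in which the original assertion is correct.

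Like the original theorem, these results concern data that are close to uncensored. For current status data, and more generally for a fixed number of inspections, $N(t)$ is typically of order $n$ and Theorem~\ref{main} does not apply.

\appendix
\numberwithin{equation}{section}

\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Lemma~\ref{lemma} and its proof}\label{app:lemma}

\begin{lemma}\label{lemma}
(a) $G^\star$ has the law of $G_n$, and it is independent of the pair formed by the data and the ranks of $\bU^\star$.

(b) Almost surely, for all $t$ and all $x\in[F^L(t),F^U(t)]$,
\begin{equation}\label{eq:count}
n\,|G^\star(x)-\widehat F(t)|\le N(t)+1.
\end{equation}
\end{lemma}

\begin{proof}
(a) Ties have probability zero, and membership of a vector without ties in the set \eqref{eq:set} depends only on its ranks. Given the data and the ranks, the sorted version of $\bU^\star$ is therefore uniform on $\{0<v_1<\cdots<v_n<1\}$. This is the law of $n$ uniform order statistics, and $G^\star$ is a function of the sorted vector.

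(b) Let $F^L(t)\le x<F^U(t)$. If $R_i\le t$, then $T_i\le t$ and $U_i^\star\le x$. If $t<L_i$, then $T_i>t$ and $U_i^\star>x$. Thus the indicators $I\{U_i^\star\le x\}$ and $I\{T_i\le t\}$ differ for at most $N(t)$ indices. The extra $1$ covers $x=F^U(t)$, where $nG^\star$ jumps by at most one.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{app:main}

\begin{proof}
Let $\alpha_n$ be built from the $U_i$ that generate the event times, so that $\widehat F=F-n^{-1/2}\alpha_n\circ F$. By Lemma~\ref{lemma}(a), properties (D1)--(D3) hold for $\alpha_n^\star$ as well as for $\alpha_n$.

Assume (ii). Then $\|\Delta_n\|=o_p(1)$ by \eqref{eq:count}. By \eqref{eq:identity} and (D1),
\begin{equation}\label{eq:consistent}
\|F^L-F\|=n^{-1/2}\|\alpha_n^\star\circ F^L+\Delta_n-\alpha_n\circ F\|=o_p(1).
\end{equation}
So (D2) allows us to replace $\alpha_n^\star\circ F^L$ by $\alpha_n^\star\circ F$ in \eqref{eq:identity}, which gives
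\[
e_n\equiv\|Z_n-\alpha_n^\star\circ F\|=o_p(1).
\]
Since $\alpha_n^\star$ is independent of the data,
\[
\rho\{\law^\star(Z_n),\law(B_F)\}\le E^\star(e_n\wedge2)+\rho\{\law(\alpha_n^\star\circ F),\law(B_F)\}.
\]
The first term tends to zero in mean by bounded convergence, and the second tends to zero by (D3). This proves \eqref{eq:bvm}. As \eqref{eq:count} also holds at $x=F^U(t)$, the same lines apply to $F^U$.

It remains to see that (i) implies (ii). If $L_i\le t<R_i$, then $t-\delta_n<T_i\le t+\delta_n$. Hence, by (D2) and the uniform continuity of $F$, uniformly in $t$,
\begin{equation}\label{eq:window}
\begin{aligned}
n^{-1/2}N(t)&\le n^{1/2}\{\widehat F(t+\delta_n)-\widehat F(t-\delta_n)\}\\
&=n^{1/2}\{F(t+\delta_n)-F(t-\delta_n)\}+o_p(1).
\end{aligned}
\end{equation}
With probability tending to one, $\delta_n\le\tau'-\tau$. The first term in the last line is then at most $C(2n^2\delta_n)^{1/4}=o_p(1)$ for all $t\le\tau$.
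\end{proof}

\section{Proof of Proposition~\ref{sharp}}\label{app:sharp}

\begin{proof}
If \eqref{eq:bvm} holds, averaging over the data shows that $Z_n\to B_F$ in distribution under the joint law. Since $B_F$ has continuous paths, $Z_n$ is then asymptotically equicontinuous. We use this in both parts.

(a) There are $0\le a_k<b_k\le\tau$ such that $h_k=b_k-a_k$ and $p_k=F(b_k)-F(a_k)>0$ satisfy $h_k/p_k^4\to0$. Then $h_k\to0$, and $p_k\to0$ by uniform continuity. Put $n_k=\lceil p_k^{-2}\rceil$ and pass to a subsequence along which $n_k$ is strictly increasing. We have $n_k^{1/2}p_k\to1$ and $n_k^2h_k\to0$.

For $n=n_k$, inspect every subject at the positive points of $a_k+h_k\mathbb Z$. For the other $n$, use the multiples of $n^{-3}$. Assumption~\ref{as:length} holds. When $n=n_k$, no $R_i$ lies in $(a_k,b_k)$, so $F^L$ is constant on $[a_k,b_k)$ and
\[
Z_n(a_k)-Z_n(b_k-)=n^{1/2}\{\widehat F(b_k-)-\widehat F(a_k)\}.
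\]
The right-hand side has mean $n_k^{1/2}p_k\to1$ and variance at most $p_k\to0$. As $h_k\to0$, $Z_n$ is not asymptotically equicontinuous, and \eqref{eq:bvm} fails.

(b) Sufficiency was shown in Appendix~\ref{app:main}. For necessity, note that \eqref{eq:window} uses only $\delta_n=o_p(1)$ and the continuity of $F$. It yields $\|N\|=o_p(n)$, so $\|\Delta_n\|=o_p(n^{1/2})$ by \eqref{eq:count}. Thus \eqref{eq:consistent} still holds, and \eqref{eq:identity} and (D2) give
\begin{equation}\label{eq:expansion}
\|Z_n-\alpha_n^\star\circ F-\Delta_n\|=o_p(1).
\end{equation}
The integer $nG^\star(F^L(t))$ is the largest rank among the $U_i^\star$ with $R_i\le t$, or zero if there are none. Hence $\Delta_n$ is a function of the data and the ranks, and it is independent of $\alpha_n^\star$ by Lemma~\ref{lemma}(a).

Suppose that \eqref{eq:bvm} holds, and fix $t$. Both $\alpha_n^\star(F(t))$ and the independent sum $\alpha_n^\star(F(t))+\Delta_n(t)$ converge in distribution to $B_F(t)$, whose characteristic function has no zeros. The characteristic function of $\Delta_n(t)$ therefore tends to one, i.e., $\Delta_n(t)=o_p(1)$. By \eqref{eq:expansion}, $\Delta_n$ inherits asymptotic equicontinuity from $Z_n$ and $\alpha_n^\star\circ F$. Approximation on a finite grid now gives $\|\Delta_n\|=o_p(1)$.
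\end{proof}

\begin{thebibliography}{99}

\bibitem[Bahadur(1966)]{bahadur}
Bahadur, R. R. (1966), ``A note on quantiles in large samples,'' \emph{Annals of Mathematical Statistics}, 37, 577--580.

\bibitem[Billingsley(1999)]{billingsley}
Billingsley, P. (1999), \emph{Convergence of Probability Measures}, 2nd ed., New York: Wiley.

\bibitem[Cui and Hannig(2019)]{ch19}
Cui, Y. and Hannig, J. (2019), ``Nonparametric generalized fiducial inference for survival functions under censoring,'' \emph{Biometrika}, 106, 501--518. Section numbers refer to arXiv:1707.05034.

\bibitem[Cui and Hannig(2020)]{ch20}
Cui, Y. and Hannig, J. (2020), ``A fiducial approach to nonparametric deconvolution problem: discrete case,'' arXiv:2006.05381.

\bibitem[Cui et~al.(2021)]{chk}
Cui, Y., Hannig, J., and Kosorok, M. R. (2021), ``A unified nonparametric fiducial approach to interval-censored data,'' arXiv:2111.14061. Journal version: \emph{Journal of the American Statistical Association} (2024), 119, 2230--2241.

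\bibitem[Groeneboom and Wellner(1992)]{gw}
Groeneboom, P. and Wellner, J. A. (1992), \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}, Basel: Birkh\"auser.

\bibitem[Hannig et~al.(2016)]{hannig}
Hannig, J., Iyer, H., Lai, R. C. S., and Lee, T. C. M. (2016), ``Generalized fiducial inference: A review and new results,'' \emph{Journal of the American Statistical Association}, 111, 1346--1361.

\bibitem[Loots(2026)]{loots}
Loots, M. T. (2026), ``Linear extensions of interval orders: exact counting, a limit theorem and complexity,'' arXiv:2612.36748.

\bibitem[Loots and Coolen(2026)]{lc}
Loots, M. T. and Coolen, F. P. A. (2026), ``Nonparametric predictive inference for interval-censored data: M-functions anchored to the self-consistent estimator,'' arXiv:2611.34045.

\bibitem[Nicolay(2026)]{nicolay}
Nicolay (2026), ``Linear extensions of random interval orders,'' arXiv:2612.26078.

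\bibitem[Shorack and Wellner(1986)]{sw}
Shorack, G. R. and Wellner, J. A. (1986), \emph{Empirical Processes with Applications to Statistics}, New York: Wiley.

\bibitem[Stanley(1986)]{stanley}
Stanley, R. P. (1986), ``Two poset polytopes,'' \emph{Discrete \& Computational Geometry}, 1, 9--23.

\bibitem[Turnbull(1976)]{turnbull}
Turnbull, B. W. (1976), ``The empirical distribution function with arbitrarily grouped, censored and truncated data,'' \emph{Journal of the Royal Statistical Society, Series B}, 38, 290--295.

\bibitem[Vervaat(1972)]{vervaat}
Vervaat, W. (1972), ``Functional central limit theorems for processes with positive drift and their inverses,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 23, 245--253.

\end{thebibliography}

\end{document}
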